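\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mix}{P_{\mathrm{mix}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}

\title{\bf Sharp Conditions for Geometric Ergodicity of Data Augmentation with and without Imputation in Bayesian Robust Multivariate Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate linear regression with Gaussian scale mixture errors and incomplete responses can be fitted by two data augmentation algorithms. The DA algorithm simulates the mixing weights, and the DAI algorithm also imputes missing responses. For $t$ errors and the usual improper priors, Li, Qin and Jones proved that DA is geometrically ergodic when the degrees of freedom exceed roughly the sample size, and gave conditions for Harris ergodicity of DAI. We show that, for every missing structure, DA is geometrically ergodic exactly when the posterior is proper. We prove that DAI is geometrically ergodic, without monotonicity, above a threshold on the degrees of freedom that is always lower than theirs. For data in general position, the threshold tends to zero as the number of complete rows grows. Propriety alone is not enough for DAI. When the structure is monotone and one response variable is imputed, we find the exact threshold, which depends on the design matrix. In particular, imputing a single entry can destroy geometric ergodicity.
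\end{abstract}

\section{Introduction}

Bayesian linear regression is often made robust by drawing the errors from a scale mixture of Gaussians, such as the multivariate $t$ distribution with $\nu$ degrees of freedom. For data with missing responses, Liu (1996) gave two Markov chain Monte Carlo algorithms for the resulting posterior. The data augmentation (DA) algorithm alternates between the parameters and the mixing weights, and has a closed form when the missing structure is monotone. The DAI algorithm adds an intermediate imputation step and can be run for any structure. We ask when these algorithms are geometrically ergodic, the property that usually justifies Monte Carlo standard errors (Jones and Hobert, 2001).

For complete data and improper priors, sufficient conditions were found by Roy and Hobert (2010) and Hobert et al.\ (2018). The closest work to ours is Li, Qin and Jones (2022), which extends those conditions to the DA algorithm with incomplete data. For $t$ errors, all three papers need $\nu$ to exceed roughly the sample size $n$. Li et al.\ also gave conditions for Harris ergodicity of DAI, and showed that DAI never converges faster than DA.

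The later results that we know of concern complete data. Under the independence Jeffreys prior, Hamura (2024) obtained a data-dependent condition that need not grow with $n$. With $p$ predictors and $d$ responses, it forces $\nu+d-2>(p+d)^2(1-p/n)$. Hamura (2026) proved trace-class results for collapsed and parameter-expanded samplers. Under proper priors, uniform ergodicity was established by Hamura (2024) and de la Cruz and Humeniy (2026).

We prove three results, stated here for $t$ errors. First, the restriction on $\nu$ in the main theorem of Li et al.\ can be replaced by posterior propriety, which is necessary. This holds for every data set and every missing structure, including non-monotone ones, where the parameters cannot be integrated out explicitly.

Second, geometric ergodicity extends to DAI for arbitrary missing structures, provided the complete rows satisfy the usual rank and sample size conditions. Our threshold on $\nu$ is always lower than the one Li et al.\ obtained for DA. For data in general position it is of order $1/n_c$, where $n_c$ is the number of complete rows, however many incomplete rows there are.

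Third, DAI has a threshold of its own, distinct from that for propriety. Suppose the structure is monotone, the responses are generic, and only the least observed variable is imputed. Then DAI is geometrically ergodic if and only if the posterior is proper and
\[
h(\nu+d)>n_c+m-p-d+1 .
\]
Here $m$ is a prior parameter, and $h$ is the least number of complete rows whose removal makes the mean of an imputed entry non-estimable. For a balanced one-way layout with seven groups, two responses and $t_4$ errors, this fails for all large sample sizes, although DA is geometrically ergodic.

Our strategy is to prove a Poincar\'e inequality by moving each part of the tail of the posterior a bounded distance, to a place with much more mass. This is in the spirit of path arguments (Diaconis and Stroock, 1991) and of overlap arguments for data augmentation (Lee and Zhang, 2024; Cui and Qin, 2025). For DA we find the moves by resolution of singularities, a tool developed for Bayesian asymptotics by Watanabe (2009). The obstruction for DAI is random walk behavior in the tails, which Papaspiliopoulos and Roberts (2008) identified in hierarchical models with known scales. Here the scale is unknown, and its response to outliers produces the threshold.

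Sections~\ref{sec:model} and~\ref{sec:alg} describe the model and the algorithms. Section~\ref{sec:ca} states the results, and Section~\ref{sec:ex} works through an example. Proofs are in the Appendix.

\section{Robust Linear Regression with Incomplete Data}\label{sec:model}

Let $x_1,\dots,x_n\in\R^p$ be known predictors. The parameter is $\theta=(\beta,\Sigma)$, where $\beta\in\R^{p\times d}$ and $\Sigma$ is a positive definite $d\times d$ matrix. Independently for $i=1,\dots,n$,
\[
W_i\sim\mix,\qquad Y_i\mid W_i,\theta\sim \mathrm{N}_d(\beta^\top x_i,\Sigma/W_i),
\]
where the mixing distribution $\mix$ is a probability measure on $(0,\infty)$. The prior density is proportional to $|\Sigma|^{-(m+1)/2}e^{-r_0/2}$. Here $m\in\R$, $r_0=\operatorname{tr}(\Sigma^{-1}a)$, and $a$ is positive semi-definite. The independence Jeffreys prior has $m=d$ and $a=0$.

The missing structure $k\in\{0,1\}^{n\times d}$ has $k_{ij}=1$ when $y_{ij}$ is observed, and the missing data mechanism is assumed ignorable. The \emph{pattern} of row $i$ is $O_i=\{j:k_{ij}=1\}$, and its size is $d_i\ge1$. Let $\Sigma_i$ be the submatrix of $\Sigma$ indexed by $O_i$, and set
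\[
r_i=(y_i-\beta^\top x_i)_{O_i}^\top\Sigma_i^{-1}(y_i-\beta^\top x_i)_{O_i},\qquad
\phi_i(r)=\int_0^\infty w^{d_i/2}e^{-rw/2}\,\mix(dw).
\]
The posterior density, which may be improper, is
\[
\pi(\theta)\propto|\Sigma|^{-(m+1)/2}e^{-r_0/2}\prod_{i=1}^n|\Sigma_i|^{-1/2}\phi_i(r_i).
\]
We write $z_i\in\R^{p+d}$ for $x_i$ stacked on $y_i$.

\section{The DA and DAI Algorithms}\label{sec:alg}

\subsection{Missing structures}

Let $J_\ell$ be the set of rows in which response $\ell$ is observed. Let $J$ be the set of complete rows, and $n_c=|J|$. The structure is \emph{monotone} if $J_1\subseteq\dots\subseteq J_d$, in which case $J=J_1$. For monotone structures, the standard condition of Li et al.\ is that, for each $\ell$,
\begin{equation}\tag{H1}\label{H1}
\begin{gathered}
\text{the vectors }(x_i,y_{i\ell},\dots,y_{id}),\ i\in J_\ell,\text{ span }\R^{p+d-\ell+1},\\
N_\ell:=|J_\ell|+m-p-d-\ell+1>0 .
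\end{gathered}
\end{equation}

\subsection{The two algorithms}

Fix a structure $k'$ with $k'\ge k$ entrywise. Let $\zeta$ consist of $W=(W_1,\dots,W_n)$ and the entries $Y_{ij}$ with $k'_{ij}>k_{ij}$, which we call the imputed entries. Let $P_\theta$ be the law of $\zeta$ given $\theta$ and the observed data. One iteration from $\theta$ has two steps.
\begin{enumerate}
\item \textbf{I step.} Draw $\zeta$ from $P_\theta$.
\item \textbf{P step.} Draw the next state $\theta^+$ from the law of the parameter given $\zeta$ and the observed data.
\end{enumerate}
This is the DA algorithm if $k'=k$, and a DAI algorithm otherwise. In practice $k'$ is taken to be monotone, so that the P step is explicit.

Like Li et al., we assume throughout that
\begin{equation}\tag{H2}\label{H2}
\int_0^\infty w^{d/2}\,\mix(dw)<\infty .
\end{equation}
For DAI we use a slightly stronger condition:
\begin{equation}\tag{H2$^+$}\label{H2p}
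\int_0^\infty w^{d/2+\varepsilon}\,\mix(dw)<\infty\quad\text{for some }\varepsilon>0 .
\end{equation}
It serves only to obtain convergence from every starting point. The two conditions coincide for all the parametric families listed by Li et al. Our general result for DAI also assumes that
\begin{equation}\tag{H3}\label{H3}
\text{the vectors }z_i,\ i\in J,\text{ span }\R^{p+d},\qquad n_c>p+2d-m-1 .
\end{equation}
This is \eqref{H1} for the complete rows alone. Li et al.\ make DAI well defined by asking for a monotone substructure that satisfies \eqref{H1}. That requirement implies \eqref{H3} whenever $m>d-1$.

\section{Convergence Analysis}\label{sec:ca}

\subsection{Preliminaries}

Let $K$ be the transition kernel of either algorithm. The chain is \emph{geometrically ergodic} if $\pi$ is proper and there are $\rho<1$ and a finite function $M$ such that
\[
\|K^t(\theta,\cdot)-\pi\|_{\mathrm{TV}}\le M(\theta)\rho^t\quad\text{for every }\theta\text{ and }t .
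\]
When $\pi$ is improper, the chain has no stationary distribution at all (Hobert and Casella, 1996).

When $\pi$ is proper, $K$ is a self-adjoint, positive semi-definite operator on $L^2(\pi)$ (Liu, Wong and Kong, 1994). Its Dirichlet form is
\[
\E(f)=\langle f,f-Kf\rangle_\pi=E\Var\{f(\theta)\mid\zeta\}.
\]
The chain has a \emph{spectral gap} if $\Var_\pi f\le C\E(f)$ for some $C$ and all $f\in L^2(\pi)$. A reversible, geometrically ergodic chain has a spectral gap (Roberts and Rosenthal, 1997, Theorem 2.1). Enlarging $k'$ can only decrease $\E$, which is the comparison made by Li et al.

\subsection{Geometric ergodicity of the DA algorithm}

Hobert et al.\ (2018) introduced three classes of mixing distributions. The distribution $\mix$ is \emph{zero near the origin} if $\mix((0,w_0))=0$ for some $w_0>0$. If it has a density $p_{\rm mix}$, it is \emph{faster than polynomial} near the origin when, for every $c>0$, $p_{\rm mix}(w)/w^c$ is strictly increasing near $0$. It is \emph{polynomial with power $c>-1$} when this ratio has a positive, finite limit at $0$.

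Assume that the P step is well defined. The main theorem of Li et al.\ says that DA is geometrically ergodic for the first two classes, and for the third when $\nu=2c+2$ satisfies
\begin{equation}\label{eq:old}
\nu>n-p+m-\min_i d_i+2 .
\end{equation}

We enlarge the third class. Say that $\mix$ has \emph{tail index} $\nu>0$ if $\mix((0,w])/w^{\nu/2}$ is bounded away from $0$ and $\infty$ on $(0,1]$. No density is required. A distribution that is polynomial with power $c$ has tail index $2c+2$. For $t$ errors, the tail index is the number of degrees of freedom.

\begin{theorem}\label{thm:da}
Let $k$ be any missing structure. Suppose that \eqref{H2} holds, that $\mix$ has tail index $\nu>0$, and that the distribution in the P step is proper for every value of $W$. Then the DA chain is geometrically ergodic if and only if the posterior is proper.
\end{theorem}

The proof is in Appendix~\ref{app:da}. Combined with the two cases settled by Li et al., it shows that propriety characterizes geometric ergodicity of DA in all three classes. Theorem~\ref{thm:dai} gives explicit sufficient conditions for propriety.

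\subsection{Geometric ergodicity of the DAI algorithm}

Assume \eqref{H3}. For $q=1,\dots,d$, let $h_q$ be the least number of rows whose removal lowers the rank of $\{z_i:i\in J\}$ by $q$. These are generalized Hamming weights in the sense of Wei (1991). Related counts of points in subspaces govern the existence of $t$ estimators and posteriors (Kent and Tyler, 1991; Fern\'andez and Steel, 1999).

Say that the data are in \emph{general position} if, for each pattern $O$, any $p+|O|$ of the vectors $(x_i,y_{i,O})$ with $O_i=O$ are linearly independent. Define
\[
\nu_1=\max_{1\le q\le d}\frac{\sum_{i=1}^n\min(q,d_i)+q(m-p)}{h_q}-d,\qquad
\nu_2=\frac{m^2/4+\sum_O|O|(p+|O|-1)}{n_c-p-d+1},
\]
where the last sum is over the distinct patterns in the data.

\begin{theorem}\label{thm:dai}
Let $k'\ge k$ be any missing structures, and assume \eqref{H2p} and \eqref{H3}. The posterior is proper and the chain is geometrically ergodic in each of the following cases:
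\begin{enumerate}
\item $\mix$ is zero near the origin;
\item $\mix$ is faster than polynomial near the origin;
\item $\mix$ has tail index $\nu>\nu_1$;
\item $\mix$ has tail index $\nu>\nu_2$, and the data are in general position.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $h_q\ge q$, we have $\nu_1\le n-p+m-d$. This is below the bound in \eqref{eq:old} by at least $2$. The numerator of $\nu_2$ is at most $m^2/4+d2^{d-1}(p+d-1)$. So for data in general position, any fixed $\nu>0$ is covered once there are enough complete rows.
\end{remark}

The proof of Theorem~\ref{thm:dai} is in Appendix~\ref{app:dai}.

\subsection{Comparison between the DA and DAI algorithms}

We now show that Theorem~\ref{thm:da} is false for DAI, and find its replacement when one variable is imputed. Let $k$ and $k'$ be monotone structures that differ only in the first column. Let $D\ne\emptyset$ be the set of rows in which the first response is imputed. This setting includes data in which only one variable has missing values, and hence every incomplete monotone data set with $d=2$. Define
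\[
h=\min\big\{\,|\{i\in J:x_i^\top u\ne0\}|\ :\ u\in\R^p,\ x_i^\top u\ne0\text{ for some }i\in D\big\},
\]
with $\min\emptyset=\infty$.

Call the responses \emph{generic} if $\rank(x_I:y_{I,O})=\min\{|I|,\rank x_I+|O|\}$ for every set $I\subseteq J$ of rows and every set $O$ of response columns. For any design matrix, almost every response matrix is generic.

\begin{theorem}\label{thm:exact}
Let $k$ and $k'$ be as above. Assume \eqref{H1} and \eqref{H2p}, and let $\mix$ have tail index $\nu$. Suppose that $a$ is positive definite, or that $a=0$ and the responses are generic. Then the DAI chain is geometrically ergodic if and only if the posterior is proper and
\begin{equation}\label{eq:thr}
h(\nu+d)>n_c+m-p-d+1 .
\end{equation}
\end{theorem}

Informally, the mechanism is as follows. Move the first column of $\beta$ far out along a vector $u$ that attains $h$. Then $h$ complete rows become outliers, while an imputed entry follows $\beta$ and holds it in place. The chain can return quickly only if the outliers inflate $\Sigma$. The left side of \eqref{eq:thr} measures their pull on $\Sigma$, and the right side measures the resistance to it.

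The failure persists for non-monotone data and for larger imputation sets.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:exact}, suppose that the posterior is proper and \eqref{eq:thr} fails. Let $u$ attain $h$, and choose $i_0\in D$ with $x_{i_0}^\top u\ne0$. Append any number of rows with arbitrary patterns, each of which has $x_i^\top u=0$ or lacks the first response. For almost every value of the new responses, the DA chain is geometrically ergodic, but no DAI chain with monotone $k'$ that imputes $y_{i_01}$ is geometrically ergodic.
\end{corollary}

\begin{remark}
Suppose that a single entry is missing, and that its row shares an indicator predictor with exactly one complete row. Then $h=1$, and \eqref{eq:thr} reads $\nu>n-p+m-2d$. So a threshold for DAI that is valid for all designs must grow linearly in $n$, even for generic responses. The bound $n-p+m-d$ from Theorem~\ref{thm:dai} cannot be lowered by more than $d$.
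\end{remark}

Theorem~\ref{thm:exact} and Corollary~\ref{cor} are proved in Appendix~\ref{app:exact}.

\section{An Example}\label{sec:ex}

Consider a one-way layout with $p$ groups, $d\ge2$ responses, $t_\nu$ errors and the independence Jeffreys prior. Each group has $s$ complete rows, where $ps\ge p+d$. At least one further row is present, and each further row lacks only the first response.

For almost every response matrix, the posterior based on the complete rows is proper (Fern\'andez and Steel, 1999). By Tonelli's theorem this remains true when the other rows are included. Theorem~\ref{thm:da} then shows that DA is geometrically ergodic, whatever the value of $\nu$. Since $h=s$, DAI is geometrically ergodic if and only if
\[
\nu>p-d-(p-1)/s .
\]
For $p=7$, $d=2$ and $\nu=4$, this holds when $s\le5$ and fails for every $s\ge6$. Thus adding complete rows can destroy geometric ergodicity, even though the fraction of missing entries may be arbitrarily small.

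\section{Conclusion}

For mixing distributions with a tail index, DA is geometrically ergodic whenever its target is proper, for any missing structure. DAI is geometrically ergodic under weaker conditions on the tails than were known for DA with incomplete data, but it is also subject to a threshold set by the design. When the structure is monotone, imputing after the run avoids this threshold.

The results are qualitative. They do not give usable values of $\rho$. The failure of DAI occurs far in the tails, so it need not be visible in a run from a good starting point. The exact threshold for DAI when several variables are imputed remains open.

\vspace{1cm}
\noindent{\bf\LARGE Appendix}
\appendix

\section{Tools for the Proofs}\label{app:tools}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Vectors carry the Euclidean norm and matrices the spectral norm. Covers of the parameter space are understood up to null sets.

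\subsection{Coordinates}

Represent $\theta$ by a $(p+d)\times d$ matrix $G$ with top block $G_x$ and invertible bottom block $G_y$, through $\Sigma^{-1}=G_yG_y^\top$ and $\beta=-G_xG_y^{-1}$. Lebesgue measure for $G_y$ maps to a multiple of $|\Sigma|^{-d-1/2}d\Sigma$, and $d\beta=|\det G_y|^{-p}dG_x$. The posterior is therefore the image of the density
\begin{equation}\label{eq:piG}
\pi(G)\propto|\det G_y|^{m-p-2d}e^{-r_0/2}\prod_{i=1}^n|\Sigma_i|^{-1/2}\phi_i(r_i).
\end{equation}
A spectral gap inequality for functions of $G$ implies one for functions of $\theta$.

In these coordinates, $r_i$ is the minimum of $\|G^\top z_i\|^2$ over the missing entries of $z_i$. Let $r_i^*$ be the minimum over only those missing entries that are not imputed. It is a strictly convex quadratic function of the imputed entries, with minimum $r_i$. Under $P_\theta$ the rows are independent. With $d_i'=\sum_jk'_{ij}$, the latent variables of row $i$ have density
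\begin{equation}\label{eq:row}
\text{const}\cdot\frac{\det(\operatorname{Hess}r_i^*)^{1/2}}{\phi_i(r_i)}\;w^{d_i'/2}e^{-wr_i^*/2}
\end{equation}
with respect to the product of $\mix$ and Lebesgue measure. If nothing is imputed in row $i$, then $r_i^*=r_i$ and the determinant is $1$.

The P step draws $G^+$ from a density proportional to a homogeneous function times $e^{-Q/2}$, where
\[
Q(G)=r_0+\sum_{i=1}^nW_ir_i^*
\]
is homogeneous of degree two. By scaling, $Q(G^+)$ has a chi-square distribution that does not depend on $\zeta$.

\subsection{Overlap of the I step}

\begin{lemma}\label{lem:mix}
Let $\mix$ have tail index $\nu$. Then $\phi_i(r)\asymp(1+r)^{-(\nu+d_i)/2}$ and $E_\theta W_i^{-1/2}\le C(1+r_i)^{1/2}$. Moreover, $W_i(1+r_i^*)$ is tight under $P_\theta$, uniformly in $\theta$.
\end{lemma}

\begin{proof}
For $0\le s\le d/2$ we have $\int w^se^{-rw/2}\mix(dw)\asymp(1+r)^{-s-\nu/2}$. For $r\le1$ this follows from \eqref{H2}. For $r>1$, the upper bound follows by splitting the integral at the points $2^j/r$, $j\ge0$. The lower bound follows because $(\epsilon/r,1/r]$ has mass at least $cr^{-\nu/2}$ for a small fixed $\epsilon$. This proves the first two claims.

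The law of $W_i$ is stochastically largest when $r_i=0$, so $W_i$ is uniformly tight. Also $E_\theta e^{W_ir_i/4}=\phi_i(r_i/2)/\phi_i(r_i)\le C$, and $W_i(r_i^*-r_i)\sim\chi^2_{d_i'-d_i}$.
\end{proof}

The \emph{overlap} of $\theta$ and $\tilde\theta$ is the total mass of $P_\theta\wedge P_{\tilde\theta}$. Say that the two points are \emph{$L$-close} if
\[
L^{-1}\le\frac{1+r_i^*(\tilde\theta)}{1+r_i^*(\theta)}\le L
\]
for all $i\ge1$ and all values of the imputed entries. For example, suppose that
\begin{equation}\label{eq:move}
\tilde G=GH+\begin{pmatrix}Z\\0\end{pmatrix}.
\end{equation}
Then $\tilde G^\top z_i=H^\top G^\top z_i+Z^\top x_i$. So $G$ and $\tilde G$ are $L$-close, with $L$ determined by bounds on $\|H\|$, $\|H^{-1}\|$ and $\|Z\|$.

\begin{lemma}\label{lem:overlap}
Fix $L$. If $\mix$ has a tail index, the overlap of $L$-close points is bounded away from zero. For any $\mix$, the same holds for $L$-close points with $\max_{i\ge1}r_i(\theta)\le L$.
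\end{lemma}

\begin{proof}
Letting the imputed entries tend to infinity shows that the Hessians of $r_i^*$ at the two points agree up to a factor $L$. Minimizing over those entries shows the same for $1+r_i$. So in either case the normalizing constants in \eqref{eq:row} have a bounded ratio. In either case there is also a constant $R$ such that the event $\max_iW_i\{1+r_i^*(\theta)\}\le R$ has $P_\theta$-probability at least $1/2$. On this event $W_ir_i^*(\tilde\theta)\le LR$, so $dP_{\tilde\theta}/dP_\theta\ge c$.
\end{proof}

\subsection{A criterion for a spectral gap}

A measurable map $T$ from a set $A$ into the parameter space has \emph{gain} $\Lambda$ if $\pi(T^{-1}S)\le\pi(S)/\Lambda$ for all measurable $S$. For a smooth injective map, this holds if $\pi(TG)|\det DT(G)|\ge\Lambda\pi(G)$ on $A$. The map is \emph{local} if the overlap of $G$ and $TG$ is bounded away from zero on $A$.

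For example, by \eqref{eq:piG}, the \emph{halving map} $G\mapsto G/2$ has gain $ce^{3R/8}$ on $\{r_0>R\}$. It is local if $\mix$ has a tail index.

When $\pi$ is proper, call a set $A$ \emph{$\epsilon$-light} if there is a finite $C$ such that
\[
\int_Af^2\,d\pi\le\epsilon\,\pi(f^2)+C\E(f)\quad\text{for all }f\in L^2(\pi).
\]
The values of $\epsilon$ add under finite unions.

\begin{lemma}\label{lem:light}
Let $\pi$ be proper.
\begin{enumerate}
\item[(a)] A set that carries a local map with gain $\Lambda$ is $(2/\Lambda)$-light.
\item[(b)] Suppose $KV\le\eta V+b$, where $0\le V<\infty$ and $0\le\eta<1$. For each $\epsilon>0$, the set $\{V>R\}$ is $\epsilon$-light when $R$ is large.
\item[(c)] Suppose that $A$ is $\epsilon$-light with $\epsilon<1$, and that the overlap of pairs of points outside $A$ is bounded away from zero. Then the chain has a spectral gap.
\end{enumerate}
\end{lemma}

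\begin{proof}
Let $\bar f(\zeta)=E(f\mid\zeta)$ and $e(G)=\int\{f(G)-\bar f\}^2dP_G$, so that $\pi(e)=\E(f)$. If $G$ and $\tilde G$ have overlap at least $\eta_0$, integration against $P_G\wedge P_{\tilde G}$ gives
\begin{equation}\label{eq:pair}
\eta_0\{f(G)-f(\tilde G)\}^2\le2e(G)+2e(\tilde G).
\end{equation}

(a) By \eqref{eq:pair} and the definition of gain,
\[
\int_Af^2d\pi\le2\int_A(f\circ T)^2d\pi+2\int_A(f-f\circ T)^2d\pi\le\frac2\Lambda\pi(f^2)+\frac4{\eta_0}\Big(1+\frac1\Lambda\Big)\E(f).
\]

(b) This is a form of the Lyapunov argument of Bakry et al.\ (2008). Put $U=V+R$. Reversibility and the inequality
\[
2f(G)f(\tilde G)\le f(G)^2\frac{U(\tilde G)}{U(G)}+f(\tilde G)^2\frac{U(G)}{U(\tilde G)}
\]
give $\int f^2(1-KU/U)\,d\pi\le\E(f)$. The claim follows because $1-KU/U\ge\frac12(1-\eta)1_{\{V>R\}}-b/R$.

(c) Taking $f=1$ shows that $\pi(A^c)>0$. Subtract a constant from $f$ so that $\int_{A^c}f\,d\pi=0$. Integrating \eqref{eq:pair} over $A^c\times A^c$ gives $\int_{A^c}f^2d\pi\le C\E(f)$. Hence $(1-\epsilon)\Var_\pi f\le(1-\epsilon)\pi(f^2)\le C\E(f)$.
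\end{proof}

\begin{lemma}\label{lem:finite}
Let $\pi$ be finite on bounded sets. Suppose that $\{\|G\|>R\}$ is covered by finitely many sets carrying maps $T_j$ with gains $\Lambda_j$, where $\|T_jG\|\le\|G\|$ and $\sum_j1/\Lambda_j<1$. Then $\pi$ is finite.
\end{lemma}

\begin{proof}
For every $s$, we have $\pi(\|G\|\le s)\le\pi(\|G\|\le R)+\pi(\|G\|\le s)\sum_j1/\Lambda_j$. Rearrange and let $s\to\infty$.
\end{proof}

\paragraph{Separating scales.}
Given $b\ge1$ and $B_0\ge2$, define $\lambda_j=B_j^b$ and $B_{j+1}=2\lambda_jB_j$. For any list of $M$ numbers, one of the intervals $(B_j,B_{j+1}]$, $0\le j\le M$, contains none of them. We call the corresponding pair $(B,\lambda)=(B_j,\lambda_j)$ a \emph{separating scale}. Each number in the list is then at most $B$ or greater than $2\lambda B$.

We will cover a set by pieces whose number does not depend on $b$ or $B_0$. On each piece we will find a map with gain $cB^{-C}\lambda^\gamma$, where $\gamma>0$ and the constants do not depend on the scale. Choosing $b$ and then $B_0$ large makes all these gains as large as we wish. The overlap constants may depend on the scale.

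\subsection{Convergence from every starting point}

\begin{lemma}\label{lem:every}
A spectral gap implies geometric ergodicity if either (i) $k'=k$ and $\mix$ has a tail index, or (ii) \eqref{H2p} holds.
\end{lemma}

\begin{proof}
Since $K$ is positive semi-definite, the gap gives $\rho\in(0,1)$ with the following property. If $\mu\le C_1\pi$ is a measure with total mass $|\mu|$, then
\begin{equation}\label{eq:warm}
\big\|\mu K^t-|\mu|\,\pi\big\|_{\mathrm{TV}}\le C_1\rho^t .
\end{equation}

(i) Let $\Psi=(1+\sum_{i\ge1}r_i)^{1/2}$. We have $\Psi(G^+)\le1+Q(G^+)^{1/2}\sum_iW_i^{-1/2}$, so Lemma~\ref{lem:mix} gives $K\Psi\le C\Psi$. Choose $R$ with $P_\theta(\max_iW_i>R)\le1/2$ for all $\theta$. Write $K=K_0+K_1$, according to whether $\max_iW_i\le R$ or not. By H\"older's inequality, $K_1\Psi^\epsilon\le\frac34\Psi^\epsilon$ for small $\epsilon>0$.

With respect to $\prod_iw_i^{d_i/2}\mix(dw_i)$, the stationary law of $W$ has a positive density that is non-increasing in each coordinate. The density of $P_\theta$ is at most $\prod_i\phi_i(r_i)^{-1}\le C\Psi^b$, where $b=\sum_i(\nu+d_i)$. Hence $K_0(\theta,\cdot)\le C\Psi(\theta)^b\pi$. For $\mu=K_0(\theta,\cdot)$, the left side of \eqref{eq:warm} is thus at most $\min(1,C\Psi^b\rho^t)\le C\Psi^\epsilon\rho^{t\epsilon/b}$. The decomposition $K^t=K_1^t+\sum_{j<t}K_1^jK_0K^{t-j-1}$ now gives
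\[
\|K^t(\theta,\cdot)-\pi\|_{\mathrm{TV}}\le2^{-t}+C\Psi(\theta)^\epsilon\sum_{j<t}(3/4)^j\rho^{(t-j-1)\epsilon/b},
\]
which decays geometrically.

(ii) Fix $G$, and let constants depend on it. For $s\ge1$, consider the points \eqref{eq:move} with $\|H-\Id/2\|\le1/8$ and $\|Z\|\le s^{-1/2}$. They lie in a fixed compact subset of the parameter space, and form a set of posterior mass at least $cs^{-pd/2}$. They satisfy $r_i^*(\tilde G)\le r_i^*(G)+C/s$. By \eqref{eq:row}, $P_G\le CP_{\tilde G}$ on the event $\{\max_iW_i\le s\}$.

Average over $\tilde G$. On this event, $P_G$ is then at most $Cs^{pd/2}$ times the stationary law of $\zeta$. By \eqref{H2p}, the complementary event has probability at most $Cs^{-\varepsilon}$. So \eqref{eq:warm} gives
\[
\|K^{t+1}(G,\cdot)-\pi\|_{\mathrm{TV}}\le Cs^{-\varepsilon}+Cs^{pd/2}\rho^t .
\]
Taking $s=\rho^{-t/(pd)}$ gives a geometric rate that does not depend on $G$.
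\end{proof}

\section{Proof of Theorem~\ref{thm:da}}\label{app:da}

We use the following form of the theorem of Hironaka (1964); see Atiyah (1970) and Watanabe (2009, Theorem 2.3). Let $F\not\equiv0$ be a real polynomial on $\R^N$. Each point has a neighborhood $U$ with a proper analytic map $\varphi$ from an $N$-dimensional analytic manifold to $U$ that is an isomorphism over $U\setminus\{F=0\}$. Around each point of the manifold there are coordinates in which $F\circ\varphi$ and $\det D\varphi$ are monomials times nonvanishing analytic functions.

\begin{lemma}\label{lem:res}
Let $f_1,\dots,f_M$ be nonzero rational functions on $\R^N$. There are finitely many smooth injective maps $\psi:(0,\infty)^N\to\R^N$ whose images cover $\R^N$ up to a null set, such that each $\log|f_j\circ\psi|$ and each $\log|\det D\psi|$ is a linear function plus a bounded function.
\end{lemma}

\begin{proof}
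Split $\R^N$ according to which coordinates exceed $1$ in absolute value, and invert those coordinates. This maps each part into $[-1,1]^N$. The functions remain rational, and the Jacobian of the inversion is rational. Let $F$ be the product of all their numerators and denominators and of the coordinate functions, and apply the theorem.

By unique factorization of convergent power series, each factor of $F$ also becomes a monomial times a nonvanishing function. By compactness and properness, finitely many coordinate cubes $[-\delta,\delta]^N$ suffice, and on each of them the nonvanishing functions are bounded away from $0$ and $\infty$. On an open orthant of such a cube, $F\circ\varphi\ne0$, so $\varphi$ is injective. Parametrize the orthant by $(\pm\delta e^{-\tau_1},\dots,\pm\delta e^{-\tau_N})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:da}]
Only sufficiency needs proof, so let $\pi$ be proper. Using the halving map, choose $R$ so that $\{r_0>R\}$ is $\frac14$-light.

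Apply Lemma~\ref{lem:res} to $\det G_y$, the $|\Sigma_i|$, and $1+r_i$ for $0\le i\le n$, all of which are rational functions of $G$. In each chart $G=\psi(\tau)$ there are vectors $\gamma,b_0,\dots,b_n$ such that
\[
\pi(\psi(\tau))\,|\det D\psi(\tau)|\asymp e^{-\gamma^\top\tau}e^{-r_0/2},\qquad 1+r_i\asymp e^{b_i^\top\tau}.
\]
Here we used \eqref{eq:piG} and Lemma~\ref{lem:mix}. Since $1+r_0\ge1$, the entries of $b_0$ are nonnegative. Call a coordinate $j$ \emph{free} if $b_{0j}=0$. The other coordinates are bounded on $\{r_0\le R\}$.

Let $j$ be free. On the set where $\tau_l<1$ for all $l\ne j$, the function $r_0$ is bounded. This set has finite posterior mass, so $\gamma_j>0$. On $\{\tau_j>L,\ r_0\le R\}$, define a map by subtracting $L$ from $\tau_j$. It changes each $1+r_i$ by a bounded factor. Since $r_i^*=r_i$ for DA, it is local. At the image point $r_0\le C(1+R)$, with $C$ independent of $L$. The map therefore has gain $c_Re^{\gamma_jL}$.

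For large $L$, the union of these sets over all charts and free coordinates is $\frac14$-light. Every remaining point has bounded coordinates in some chart. So the $r_i$ are bounded on the remaining set, and its points are uniformly close to one another. Lemmas~\ref{lem:overlap}, \ref{lem:light}(c) and~\ref{lem:every}(i) complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:dai}}\label{app:dai}

By \eqref{H3}, $\sum_{i\in J}r_i\asymp\|G\|^2$. Since $|\Sigma_i|^{-1/2}\le\|G\|^{d_i}$,
\begin{equation}\label{eq:upper}
\pi(G)\le C|\det G_y|^{n_c+m-p-2d}(1+\|G\|)^{nd}\prod_{i\in J}\phi_i(r_i).
\end{equation}
The power of the determinant exceeds $-1$, so $\pi$ is finite on bounded sets. The same bound, with $e^{-w_ir_i/2}$ in place of $\phi_i(r_i)$, shows that the P step is well defined.

By Lemma~\ref{lem:every}(ii), it is enough to prove propriety and a spectral gap. Because $\E$ decreases as $k'$ grows, we may assume that all missing entries are imputed. The main step is the following.

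\begin{lemma}\label{lem:large}
In each case of Theorem~\ref{thm:dai}, $\pi$ is proper and $\{\|G\|>R\}$ is $\frac14$-light for some $R$.
\end{lemma}

\begin{proof}
\emph{Cases 1 and 2.} Here $\mix((0,w])=O(w^s)$ for every $s$. So $\phi_i$ decays faster than every power, and \eqref{eq:upper} gives propriety. We use two bounds from Appendix B of Li et al.\ (2022). For a complete row $i$, the mean of $r_i(G^+)$ given $W$ and the completed data is at most $(n-p+m)/W_i$. In these two cases, $E_\theta W_i^{-1}\le\eta'r_i+C$ for some $\eta'<1/(n-p+m)$. Lemma~\ref{lem:light}(b) therefore applies to $V=\sum_{i\in J}r_i$.

\medskip
\emph{Case 3.} Take a separating scale $(B,\lambda)$ for the numbers $\sqrt{r_i}$, $i\in J$, and let $I=\{i\in J:\sqrt{r_i}\le B\}$. The pieces are indexed by the scale and by $I$. Put $\mathcal Z=\spn\{z_i:i\in I\}$ and $\kappa=p+d-\dim\mathcal Z$. We choose $R$ after the scales, so large that $\|G\|>R$ forces $\kappa\ge1$. Set $q=\min(\kappa,d)$.

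Choose $I_0\subseteq I$ such that the $x_i$, $i\in I_0$, form a basis of $\spn\{x_i:i\in I\}$. Then $\varrho:=|I_0|\ge\dim\mathcal Z-d=p-\kappa$. Choose $u_i\in\R^p$ with $u_i^\top x_j=1_{\{i=j\}}$ for $i,j\in I_0$. The subspace
\[
\mathcal F=\{(x,y)\in\R^{p+d}:u_i^\top x=0\text{ for all }i\in I_0\}
\]
is a complement of $\spn\{z_i:i\in I_0\}$. Extend a basis of $\mathcal F\cap\mathcal Z$ to a basis of $\mathcal F$ by adding vectors $v_1,\dots,v_\kappa$.

For almost every $G$, the vectors $G^\top v_1,\dots,G^\top v_q$ are independent. Let $\Pi$ be the orthogonal projection onto their span, let $H=\Id-(1-1/\lambda)\Pi$, and define
\[
TG=GH+\sum_{i\in I_0}\begin{pmatrix}u_i\\0\end{pmatrix}z_i^\top G(\Id-H).
\]
This has the form \eqref{eq:move} with $\|Z\|\le CB$, so $T$ is local. If $q=d$, then $\Pi=\Id$. If $q=\kappa$, then $(\Id-\Pi)G^\top$ annihilates $v_1,\dots,v_\kappa$ and has norm at most $CB$ on $\mathcal Z$. In both cases $\|G(\Id-\Pi)\|\le CB$, and so
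\begin{equation}\label{eq:shrink}
\|TG-G/\lambda\|\le CB .
\end{equation}
In particular, $\|TG\|\le\|G\|$ when $R$ is large.

Use as linear coordinates the vectors $G^\top v$, where $v$ runs over $\{z_i:i\in I_0\}$ and the basis of $\mathcal F$. The map $T$ fixes the $\varrho$ vectors of the first kind, divides $G^\top v_1,\dots,G^\top v_q$ by $\lambda$, and applies $H$ to the other $p+d-\varrho-q$ vectors. It leaves $\Pi$ unchanged, so it is injective. Its Jacobian is block triangular, with determinant $\lambda^{-qd-q(p+d-\varrho-q)}$.

The factors in \eqref{eq:piG} change as follows.
\begin{itemize}
\item $|\det G_y|^{m-p-2d}$ is multiplied by $\lambda^{-q(m-p-2d)}$.
\item $\Sigma$ increases by a positive semi-definite matrix of rank $q$, to at most $\lambda^2\Sigma$. So $r_0$ does not increase, and $|\Sigma_i|^{-1/2}$ is multiplied by at least $\lambda^{-\min(q,d_i)}$.
\item For $i\in J\setminus I$, \eqref{eq:shrink} gives $1+r_i(TG)\le Cr_i(G)/\lambda^2$. So $\phi_i(r_i)$ is multiplied by at least $c\lambda^{\nu+d}$.
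\item For every other row, $\sqrt{r_i(TG)}\le\sqrt{r_i(G)}+CB$ because $\|H\|\le1$. So $\phi_i(r_i)$ is multiplied by at least $cB^{-(\nu+d)}$.
\end{itemize}
The gain is therefore $cB^{-C}\lambda^\gamma$, where
\[
\gamma=|J\setminus I|(\nu+d)-\sum_i\min(q,d_i)-q(m-q-\varrho).
\]
Adding $\kappa-q$ suitable rows to $I$ gives a set of rank $p+d-q$, so $|J\setminus I|\ge h_q+\kappa-q$. Together with $\varrho\ge p-\kappa$ and $\nu>\nu_1$, this gives
\[
\gamma\ge h_q(\nu+d)-\sum_i\min(q,d_i)-q(m-p)+(\kappa-q)(\nu+d-q)>0 .
\]
Lemma~\ref{lem:finite} now gives propriety, and Lemma~\ref{lem:light}(a) gives lightness.

\medskip
\emph{Case 4.} Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $G$. Take a separating scale for the ratios $\sigma_1/\sigma_j$, and let $q\ge1$ be the number of ratios that are at most $B$. Then $\sigma_q\ge\sigma_1/B$, and $\sigma_{q+1}<\sigma_q/(2\lambda)$ if $q<d$. Let $\Pi$ project onto the first $q$ right singular vectors, define $H$ as before, and put $TG=GH$. This map is local, and $\|TG\|=\sigma_1/\lambda$. Take $R$ larger than every $\lambda$ in use, so that $\|TG\|\ge1$.

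Under Lebesgue measure the singular vectors are uniform, and the singular values have density proportional to $\prod_j\sigma_j^p\prod_{j<l}(\sigma_j^2-\sigma_l^2)$. The map divides $\sigma_1,\dots,\sigma_q$ by $\lambda$ and preserves the ordering. It is thus injective on each piece, with Jacobian at least $c\lambda^{-q(p+2d-q)}$. Combined with the change in $|\det G_y|^{m-p-2d}$, this gives a factor of at least $c\lambda^{-q(m-q)}\ge c\lambda^{-m^2/4}$. None of $r_0,\dots,r_n$ increases.

Now fix a pattern $O$. Let $V_O=\{v\in\R^d:(G_yv)_j=0\text{ for all }j\notin O\}$. For $v\in V_O$, the quadratic form of $\Sigma$ at $G_yv$ equals $\|v\|^2$ before the map and $\|H^{-1}v\|^2$ after it. Let the unit vector $v\in V_O$ maximize $\|H^{-1}v\|$, and call the maximum $\omega\in[1,\lambda]$. For a row with pattern $O$, the factor $|\Sigma_i|^{-1/2}$ is multiplied by at least $\omega^{-|O|}$. By the Cauchy--Schwarz inequality, such a row also satisfies $r_i(G)\ge(z_i^\top Gv)^2$.

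Since $\omega^2=1+(\lambda^2-1)\|\Pi v\|^2$, we have
\[
\|Gv\|^2\ge\sigma_q^2\|\Pi v\|^2\ge\frac{\sigma_1^2(\omega^2-1)}{B^2\lambda^2}.
\]
By general position, $|z_i^\top Gv|\ge c\|Gv\|$ for all but at most $p+|O|-1$ rows with pattern $O$. On the other hand, $1+r_i(TG)\le C\sigma_1^2/\lambda^2$. So for the non-exceptional rows,
\[
\frac{1+r_i(G)}{1+r_i(TG)}\ge\max\Big\{1,\frac{c(\omega^2-1)}{B^2}\Big\}\ge\frac{c\,\omega^2}{B^2}.
\]
For these rows, $|\Sigma_i|^{-1/2}\phi_i(r_i)$ is multiplied by at least $cB^{-C}\omega^\nu$. For an exceptional row it is multiplied by at least $\lambda^{-|O|}$. Complete rows have $\omega=\lambda$. The gain is therefore $cB^{-C}\lambda^\gamma$, where
\[
\gamma=\nu(n_c-p-d+1)-\sum_O|O|(p+|O|-1)-m^2/4>0 .
\]
We conclude as in Case 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dai}]
Fix $R$ from Lemma~\ref{lem:large}. The $r_i$ are bounded on bounded sets of $G$, so Lemma~\ref{lem:overlap} applies there in all four cases. It remains to handle large $\Sigma$.

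The component of row $j$ of $G_y$ orthogonal to the other rows has length $\Sigma_{jj}^{-1/2}$, where $\Sigma_{jj}$ is the $j$th diagonal entry. On the set $\{\|G\|\le R,\ \Sigma_{jj}>\lambda^2\}$, multiply this component by $\lambda$ and leave the rest of $G$ unchanged. This map is injective with Jacobian $\lambda$, and its image lies in $\{\|G\|\le R+1\}$. It has the form \eqref{eq:move}, where $H$ stretches one direction by $\lambda$ and $Z=G_x(\Id-H)$. Hence it is local.

The map multiplies $|\det G_y|$ by $\lambda$ and decreases $\Sigma$. Its gain is thus $c_R\lambda^{n_c+m-p-2d+1}$, and the exponent is positive by \eqref{H3}. For large $\lambda$, the union of these $d$ sets is $\frac14$-light. On the remaining set, $G$ and $G_y^{-1}$ are bounded, so its points are uniformly close by \eqref{eq:move}. Lemma~\ref{lem:light}(c) gives the spectral gap.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor}}\label{app:exact}

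\subsection{Triangular coordinates and propriety}

Write $\alpha=\nu+d$, so that \eqref{eq:thr} reads $h\alpha>N_1+1$. In this appendix we take $G_y$ lower triangular with positive diagonal entries $t_1,\dots,t_d$. Column $g_\ell$ of $G$ lies in the space $E_\ell\subseteq\R^{p+d}$ of vectors whose first $\ell-1$ response coordinates vanish. We regard $t_\ell$ as a linear form on $E_\ell$, and identify $u\in\R^p$ with $(u,0)$.

For monotone $k$, we have $r_i=\sum_{\ell\in O_i}(g_\ell^\top z_i)^2$ and $|\Sigma_i|^{-1/2}=\prod_{\ell\in O_i}t_\ell$. The Cholesky factorization has Jacobian $2^d\prod_\ell t_\ell^{d-\ell+1}$, so the posterior density in these coordinates is
\begin{equation}\label{eq:tri}
\pi(G)\propto e^{-r_0/2}\prod_{\ell=1}^dt_\ell^{N_\ell-1}\prod_{i=1}^n\phi_i(r_i).
\end{equation}

For a set $I$ of rows, let $U_\ell(I)$ be the space of $g\in E_\ell$ whose response part is annihilated by $a$, and which satisfy $g^\top z_i=0$ for $i\in I\cap J_\ell$. Note that $U_d(I)\subseteq\dots\subseteq U_1(I)$. Put $s_\ell(I)=0$ if $t_\ell$ vanishes on $U_\ell(I)$, and $s_\ell(I)=1$ otherwise. Define
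\[
\Delta(I)=\sum_{i\notin I}(\nu+d_i)-\sum_{\ell=1}^d\big\{\dim U_\ell(I)+s_\ell(I)(N_\ell-1)\big\}.
\]
Each term in braces is nonnegative.

\begin{lemma}\label{lem:delta}
The density \eqref{eq:tri} is integrable if and only if $\Delta(I)>0$ for every proper subset $I$ of the rows.
\end{lemma}

The proof uses only that the $E_\ell$ are Euclidean spaces with nonzero linear forms $t_\ell$, that $N_\ell>0$, and that $\sum_{i\ge0}r_i$ is positive definite. We will later apply the lemma to a second density of this form.

\begin{proof}
Let $\Pi_\ell$ be a projection of $E_\ell$ onto $U_\ell(I)$. If $s_\ell(I)=1$, choose it with kernel contained in $\{t_\ell=0\}$. Define a linear map $T_I$ by
\[
g_\ell\mapsto\lambda^{-1}\Pi_\ell g_\ell+(\Id-\Pi_\ell)g_\ell,\qquad\ell=1,\dots,d.
\]
It preserves $r_0$ and the $r_i$ with $i\in I$. It multiplies $t_\ell$ by $\lambda^{-s_\ell(I)}$, and its determinant is $\lambda^{-\sum_\ell\dim U_\ell(I)}$.

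Suppose that $\Delta(I)\le0$. Then some $U_\ell(I)$ is nonzero. Take a compact set of positive measure on which $\Pi_\ell g_\ell\ne0$. Its preimage under $T_I$ satisfies $r_i\le C\lambda^2$, and so has mass at least $c\lambda^{-\Delta(I)}\ge c$. These preimages leave every bounded set as $\lambda\to\infty$. Hence the total mass is infinite.

Conversely, suppose that all $\Delta(I)>0$. Use the halving map on $\{r_0>R\}$, with $R$ large and fixed. On $\{r_0\le R\}$, take a separating scale for $\sqrt{r_1},\dots,\sqrt{r_n}$, and let $I=\{i:\sqrt{r_i}\le B\}$. The pieces on which $I$ contains every row are bounded. On any other piece, $\|(\Id-\Pi_\ell)g_\ell\|^2\le C(r_0+\sum_{i\in I}r_i)\le CB^2$, so
\begin{equation}\label{eq:shrink2}
\|T_IG-G/\lambda\|\le CB .
\end{equation}
It follows that $1+r_i(T_IG)\le Cr_i(G)/\lambda^2$ for $i\notin I$. Thus $T_I$ has gain $c\lambda^{\Delta(I)}$. Also $\|G\|\ge c\lambda B$, so $\|T_IG\|\le\|G\|$ for large $\lambda$. Apply Lemma~\ref{lem:finite}.
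\end{proof}

The assumption on $a$ and the responses gives the implication
\begin{equation}\label{eq:generic}
s_1(I)=0\quad\Longrightarrow\quad U_1(I)\subseteq\R^p,\text{ and hence }s_\ell(I)=0\text{ for all }\ell .
\end{equation}
This is clear when $a$ is positive definite. When $a=0$, the condition $s_1(I)=0$ says that, on the rows $I'=I\cap J$, the first response is not a linear combination of the predictors and the other responses. The latter columns then have rank less than $|I'|$, so by genericity their rank is $\rank x_{I'}+d-1$. Thus $\rank(x_{I'}:y_{I'})=\rank x_{I'}+d$, and every null vector has zero response part.

\begin{lemma}\label{lem:anchor}
Suppose that $s_1(I)=0$, and that some $u\in U_1(I)$ and $i_0\in D$ satisfy $x_{i_0}^\top u\ne0$. Choose such a pair with $A=\{i\in J:x_i^\top u\ne0\}$ as small as possible. Then $I\subseteq A^c$, $U_1(A^c)=\spn\{u\}$, and $U_\ell(A^c)=\{0\}$ for $\ell\ge2$. Every $I'\subseteq A^c$ with $s_1(I')=0$ satisfies
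\[
\Delta(I')\ge|A|\alpha-1+\nu\,|A^c\setminus I'| .
\]
\end{lemma}

\begin{proof}
Clearly $I\subseteq A^c$, so $u\in U_1(A^c)\subseteq U_1(I)\subseteq\R^p$. Suppose that a nonzero $v\in U_1(A^c)$ has $x_{i_0}^\top v=0$. By \eqref{H1}, $x_i^\top v\ne0$ for some $i\in A$. Subtracting a multiple of $v$ from $u$ then shrinks $A$, a contradiction. Hence $U_1(A^c)=\spn\{u\}$.

Row $i_0$ lies in $A^c$ and lacks only the first response. So for $\ell\ge2$, the space $U_\ell(A^c)$ is a subspace of $\spn\{u\}$ orthogonal to $x_{i_0}$, and is therefore zero. This gives $\Delta(A^c)=|A|\alpha-1$.

Removing a row $i$ from a set adds $\nu+d_i$ to the first sum in $\Delta$, and adds at most $d_i$ to $\sum_\ell\dim U_\ell$. Since all $s_\ell(I')$ vanish by \eqref{eq:generic}, the last claim follows.
\end{proof}

\subsection{Sufficiency}

Let $\pi$ be proper and $h\alpha>N_1+1$. Use the cover from the proof of Lemma~\ref{lem:delta}, with $R$ chosen so that $\{r_0>R\}$ is $\frac14$-light. We need a local map on each piece for which $I$ is a proper subset.

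For $i\notin D$ we have $r_i^*=r_i$, and for $i\in D$ we have $r_i^*=r_i+(g_1^\top z_i)^2$. Any map satisfying \eqref{eq:shrink2} changes each $1+r_i$ by a bounded factor. It is therefore local if it changes $1+|g_1^\top z_i|$ by a bounded factor for $i\in D$, uniformly in the imputed value $y_{i1}$. This holds if the map divides $t_1$ by $\lambda$, since the error term in \eqref{eq:shrink2} then has no $y_{i1}$ coefficient. There are three cases.
\begin{enumerate}
\item If $s_1(I)=1$, then $T_I$ divides $t_1$ by $\lambda$, and so is local.
\item If $s_1(I)=0$ and $U_1(I)$ is orthogonal to every $x_i$ with $i\in D$, then $T_I$ preserves $g_1^\top z_i$ for $i\in D$. Again it is local.
\item Otherwise, follow $T_I$ by dividing the coordinate $t_1$ by $\lambda$. Here $t_1\le\|(\Id-\Pi_1)g_1\|\le CB$. So the composed map still satisfies \eqref{eq:shrink2}, and is local.
\end{enumerate}

In the first two cases the gain is $c\lambda^{\Delta(I)}$, and $\Delta(I)>0$ by propriety. In the third case, the new values satisfy $r_i\le CB^2$ for $i\in I$. They also satisfy $r_0\le CR$, because $a$ is zero or positive definite. The extra division costs a factor $\lambda^{-N_1}$, so the gain is $cB^{-C}\lambda^{\Delta(I)-N_1}$. By Lemma~\ref{lem:anchor}, $\Delta(I)-N_1\ge h\alpha-1-N_1>0$.

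It follows that $\{\|G\|>R'\}$ is $\frac12$-light for some $R'$. On $\{\|G\|\le R',\ t_1<1/\lambda\}$, multiply the coordinate $t_1$ by $\lambda$. This map is local and has gain $c_{R'}\lambda^{N_1}$, so the set is $\frac14$-light for large $\lambda$. On the remaining set, $1+r_i^*\asymp1$ for $i\notin D$, and $1+r_i^*\asymp1+y_{i1}^2$ for $i\in D$. Its points are thus uniformly close. Lemmas~\ref{lem:light}(c) and~\ref{lem:every}(ii) give geometric ergodicity. \qed

\subsection{Necessity}

Let $\pi$ be proper and $h\alpha\le N_1+1$. Let $u$ attain $h$, put $A=\{i\in J:x_i^\top u\ne0\}$, and choose $i_0\in D$ with $x_{i_0}^\top u\ne0$. We show that there is no spectral gap. Of $k'$ we use only that it is monotone and imputes $y_{i_01}$.

If $s_1(A^c)=1$, then $\dim U_1(A^c)\ge2$, and so $\Delta(A^c)\le h\alpha-N_1-1\le0$. This contradicts propriety. Hence $s_1(A^c)=0$, and Lemma~\ref{lem:anchor} applies with $I=A^c$.

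\paragraph{Step 1: the posterior far along $u$.}
Write $g_1=g_1^\perp+\delta t_1u$ with $g_1^\perp\perp u$, and let $\vartheta=(g_1^\perp,g_2,\dots,g_d)$. Changing $\delta$ moves the first column of $\beta$ along $u$ and changes nothing else. In particular, $t_1$, $r_0$ and the $r_i$ with $i\notin A$ depend only on $\vartheta$. By Lemma~\ref{lem:anchor},
\begin{equation}\label{eq:pd}
r_0+\sum_{i\notin A}r_i\asymp\|\vartheta\|^2 .
\end{equation}
Let $\mu$ be the measure with density
\[
\mu(\vartheta)=e^{-r_0/2}\,t_1^{N_1-h\alpha}\prod_{\ell\ge2}t_\ell^{N_\ell-1}\prod_{i\notin A}\phi_i(r_i).
\]

Call a set of values of $\vartheta$ \emph{tame} if it is bounded and $t_1$ is bounded away from zero on it. On a tame set, $\sqrt{r_i}=\delta t_1|x_i^\top u|+O(1)$ for $i\in A$ as $\delta\to\infty$. The change of variables has Jacobian $\|u\|t_1$. So there is a constant $C_0$, the same for all tame sets, such that on each tame set the posterior density of $(\vartheta,\delta)$ satisfies
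\begin{equation}\label{eq:product}
C_0^{-1}\le\frac{\pi(\vartheta,\delta)}{\delta^{-h\alpha}\mu(\vartheta)}\le C_0\quad\text{for all sufficiently large }\delta .
\end{equation}

\paragraph{Step 2: growth of $\mu$.}
We claim that
\begin{equation}\label{eq:moment}
\int t_1^\gamma\,d\mu<\infty\quad\text{for all sufficiently small }\gamma>0 .
\end{equation}
The integrand has the form \eqref{eq:tri}, with the rows in $A$ deleted, $E_1$ replaced by $E_1\cap u^\perp$, and $N_1$ replaced by $N_1+1-h\alpha+\gamma>0$. By \eqref{eq:pd}, Lemma~\ref{lem:delta} applies. For $I\subsetneq A^c$, the space $U_1(I)$ loses one dimension, and the $s_\ell(I)$ are unchanged. The new value of $\Delta(I)$ is thus
\[
\Delta(I)-(h\alpha-1)+s_1(I)(h\alpha-1-\gamma).
\]
If $s_1(I)=1$, this equals $\Delta(I)-\gamma$, which is positive for small $\gamma$ by propriety. If $s_1(I)=0$, it is at least $\nu$ by Lemma~\ref{lem:anchor}. This proves \eqref{eq:moment}.

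Let $F=t_1^2/(1+r_0)$ and $\Gamma(v)=\mu(F>1/v)$. By \eqref{eq:moment} and Markov's inequality, $\Gamma(v)$ is finite and grows more slowly than every positive power of $v$. Consequently, for any $R>1$ and $\epsilon>0$, there is a $v$ with
\begin{equation}\label{eq:slow}
0<\Gamma(Rv)\le(1+\epsilon)\Gamma(v).
\end{equation}

\paragraph{Step 3: one iteration of the chain.}
Mark quantities at the next state by $+$. We claim that:
\begin{enumerate}
\item[(T1)] $F/F^+$ is tight, uniformly over all current states;
\item[(T2)] $\|\vartheta^+\|$, $1/t_1^+$ and $|\delta^+-\delta|$ are tight, uniformly over $\delta\in\R$ and over $\vartheta$ in a given tame set.
\end{enumerate}

Since $k'$ is monotone, $Q(G)=\sum_\ell Q_\ell(g_\ell)$ for positive definite quadratic forms $Q_\ell$ that depend on $\zeta$. The P step draws the columns independently, with densities proportional to $t_\ell^{N'_\ell-1}e^{-Q_\ell/2}$. Here $N'_\ell\ge N_\ell$ is defined as in \eqref{H1}, with $k'$ in place of $k$. Integrating out the other coordinates of $g_1^+$ shows that
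\[
X:=(t_1^+)^2\min\{Q_1(g):t_1(g)=1\}\sim\chi^2_{N_1'} .
\]
The minimum is at most $Q_1(g_1)/t_1^2\le Q(G)/t_1^2$, and $r_0^+\le Q(G^+)$. Hence
\[
\frac F{F^+}\le\frac{Q(G)}{1+r_0}\cdot\frac{1+Q(G^+)}X .
\]
By Lemma~\ref{lem:mix}, $Q(G)-r_0$ is uniformly tight. Also $Q(G^+)$ has a fixed chi-square law. This proves (T1).

Now let $\vartheta$ range over a tame set. Then $F$ is bounded below, so $1/t_1^+$ is tight by (T1). For $i\notin A$, $r_i$ is bounded, so $1/W_i$ is tight by Lemma~\ref{lem:mix}. Since $r_0^++\sum_{i\notin A}W_ir_i^+\le Q(G^+)$, \eqref{eq:pd} shows that $\|\vartheta^+\|$ is tight.

Finally, let $z$ be the vector $z_{i_0}$ after imputation, and let $z^0$ be the same vector with the imputed entry set to zero. We have $W_{i_0}(g_1^\top z)^2\sim\chi_1^2$ and $W_{i_0}(g_1^{+\top}z)^2\le Q(G^+)$. So both
\[
\frac{g_1^\top z}{t_1}=y_{i_01}+\delta\,x_{i_0}^\top u+\frac{(g_1^\perp)^\top z^0}{t_1}
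\]
and its counterpart at the next state are tight. The imputed value $y_{i_01}$ cancels in their difference, and the last term is tight at both states. Hence $\delta^+-\delta$ is tight, which proves (T2).

\paragraph{Step 4: sets that the chain rarely leaves.}
Fix $\epsilon\in(0,1)$. By (T1), choose $R>1$ so that $F^+\ge F/R$ with probability at least $1-\epsilon$ from every state. Choose $v$ as in \eqref{eq:slow}, and a tame set $\mathcal K\subseteq\{F>1/v\}$ with $\mu(\mathcal K)\ge(1-\epsilon)\Gamma(v)$. By (T2), there are a tame set $\mathcal K'\supseteq\mathcal K$ and a number $L$ with the following property. Whenever $\vartheta\in\mathcal K$, the event $\{\vartheta^+\in\mathcal K',\ |\delta^+-\delta|\le L\}$ has probability at least $1-\epsilon$. For large $\xi$, define
\[
S=\mathcal K\times[\xi,2\xi],\qquad S'=\big(\mathcal K'\cap\{F>1/(Rv)\}\big)\times[\xi-L,2\xi+L].
\]
From any point of $S$, the next state lies in $S'$ with probability at least $1-2\epsilon$. For the stationary chain, it follows that
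\[
\E(1_S)=\Pr(G\in S,\ G^+\notin S)\le2\epsilon\,\pi(S)+\pi(S'\setminus S).
\]

As $\xi\to\infty$, the two end intervals of length $L$ carry a vanishing share of the integral of $\delta^{-h\alpha}$. By \eqref{eq:product} and \eqref{eq:slow},
\[
\limsup_{\xi\to\infty}\frac{\pi(S'\setminus S)}{\pi(S)}\le C_0^2\,\frac{\Gamma(Rv)-\mu(\mathcal K)}{\mu(\mathcal K)}\le\frac{2\epsilon C_0^2}{1-\epsilon}.
\]
Moreover $\pi(S)\to0$, and $C_0$ does not depend on $\epsilon$. So $\E(1_S)/\Var_\pi(1_S)$ can be made arbitrarily small. The chain has no spectral gap, and is not geometrically ergodic. \qed

\subsection{Proof of Corollary~\ref{cor}}

Each appended row multiplies the posterior density by its likelihood. By the assumption on these rows, the likelihood depends on $\vartheta$ but not on $\delta$. Multiply the density of $\mu$ by the same factors, so that \eqref{eq:product} still holds.

Each factor is a probability density in the new responses. By Tonelli's theorem, for almost every value of those responses the posterior remains proper, and \eqref{eq:moment} holds along a sequence $\gamma\downarrow0$. That is enough for \eqref{eq:slow}. Theorem~\ref{thm:da} gives geometric ergodicity of DA. Steps 3 and 4 use monotonicity of $k'$ but not of $k$, so they apply unchanged to the DAI chain. \qed

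\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Atiyah, M. F. (1970). Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.} 23, 145--150.

Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.} 13, 60--66.

Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1, 36--61.

Fern\'andez, C. and Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. \emph{Biometrika} 86, 153--167.

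Hamura, Y. (2024). A short note on the efficiency of Markov chains for Bayesian linear regression models with heavy-tailed errors. arXiv:2410.17070.

Hamura, Y. (2026). Trace-class results for MCMC algorithms for Student-$t$ regression models. arXiv:2606.05672.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. \emph{Ann. of Math.} 79, 109--326.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{J. Amer. Statist. Assoc.} 91, 1461--1473.

Hobert, J. P., Jung, Y. J., Khare, K. and Qin, Q. (2018). Convergence analysis of MCMC algorithms for Bayesian multivariate linear regression with non-Gaussian errors. \emph{Scand. J. Stat.} 45, 513--533.

Jones, G. L. and Hobert, J. P. (2001). Honest exploration of intractable probability distributions via Markov chain Monte Carlo. \emph{Statist. Sci.} 16, 312--334.

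Kent, J. T. and Tyler, D. E. (1991). Redescending $M$-estimates of multivariate location and scatter. \emph{Ann. Statist.} 19, 2102--2119.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Li, H., Qin, Q. and Jones, G. L. (2022). Convergence analysis of data augmentation algorithms for Bayesian robust multivariate linear regression with incomplete data. arXiv:2212.01712.

Liu, C. (1996). Bayesian robust multivariate linear regression with incomplete data. \emph{J. Amer. Statist. Assoc.} 91, 1219--1227.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81, 27--40.

Papaspiliopoulos, O. and Roberts, G. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Ann. Statist.} 36, 95--117.

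Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 13--25.

Roy, V. and Hobert, J. P. (2010). On Monte Carlo methods for Bayesian multivariate regression models with heavy-tailed errors. \emph{J. Multivariate Anal.} 101, 1190--1202.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

Wei, V. K. (1991). Generalized Hamming weights for linear codes. \emph{IEEE Trans. Inform. Theory} 37, 1412--1418.
\par}

\end{document}
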